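# Identifying Meaningful Subpopulations in Discrimination Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrimination discovery compares the decision rates of two groups within a subpopulation. Zhang, Wu and Wu showed that, when the subpopulation is obtained by fixing the values of some attributes, the comparison is meaningful if those attributes form a block set of the causal graph. In practice, subpopulations are also defined by bins, scores and rules. In this paper, we allow an arbitrary subpopulation and study its bias, the largest risk difference it can show when there is no direct discrimination. We give a graphical condition that is necessary and sufficient for zero bias, and a polyhedral condition that is necessary and sufficient for bias below 100%. Every subpopulation that does not lie within one cell of a block set has bias 100%. If the defining rule splits into conditions on disjoint groups of at most three attributes, the bias is either 0 or 100%. This law fails for four attributes: we give a rule whose bias is exactly $17-12\sqrt2\approx2.94\%$, and show that the possible biases are dense in $[0,1]$.

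## 1 Introduction

A claim of direct discrimination rests on a comparison between individuals in comparable situations. The usual evidence is the difference in the rate of positive decisions between two groups, measured within a subpopulation [18] and compared with a threshold such as $\tau=5\%$. Zhang, Wu and Wu [17] observed that only some partitions of the population give valid evidence. They characterized these partitions by *block sets* of the causal graph, and showed that one block set suffices to certify all of them.

Their subpopulations fix the exact values of some attributes and ignore the rest. A plaintiff, however, may point to an age band, a leaf of a decision tree, or the applicants who satisfy an eligibility rule. We ask which of these subpopulations are meaningful, and how misleading the others can be.

Consider a toy admission system. Gender influences the major $X$, where $X=1$ means CS. Admission depends only on whether the applicant has a recommendation letter $Y$. Two pass/fail placement tests $T_1,T_2$ are independent of each other and of everything else. Suppose that 800 males all apply to CS, 800 females all apply elsewhere, and $Y,T_1,T_2$ are fair coins.

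**Table 1.** Two subpopulations of a system without direct discrimination.

| | Ex. 1, female | Ex. 1, male | Ex. 2, female | Ex. 2, male |
|---|---|---|---|---|
| letter (admitted) | 400 | 400 | 300 | 400 |
| no letter (rejected) | 0 | 400 | 200 | 300 |
| admission rate | 100% | 50% | 60% | 57.1% |

Example 1 keeps the applicants who apply to CS or have a letter. It shows a difference of 50%, which approaches 100% as letters become rare. This is Berkson's paradox [2].

Example 2 keeps all applicants whose two test results agree. An applicant who passed only the first test is kept if the major is CS, and one who passed only the second is kept if there is a letter:
$$T_1-T_2\le X,\qquad T_2-T_1\le Y.\tag{1.1}$$
This rule also couples $X$ with $Y$, and it also shows a spurious difference. Yet no choice of the probabilities can push that difference to 3%. The subpopulation is not meaningful, but it never supports a false claim at $\tau=5\%$.

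Our main results are: 1) a complete graphical condition for an arbitrary subpopulation to be meaningful; 2) a proof that a subpopulation must fix a block set to avoid a bias of 100%, together with a zero–one law for rules that couple at most three attributes at a time; 3) the exact protection that the criterion of [17] gives to each subpopulation; and 4) a characterization of the intermediate cases such as Example 2.

Section 2 defines the bias and gives the graphical condition. Section 3 treats misleading subpopulations and the non-discrimination criterion, and Section 4 treats intermediate bias. Section 5 applies the results to graphs from [17]. Related work and conclusions follow in Sections 6 and 7.

## 2 Modeling Subpopulations Using the Causal Graph

Every attribute has a finite domain with at least two values. The protected attribute $C$ takes values $c^+,c^-$, and the decision $E$ takes values $e^+,e^-$. The causal graph $\mathcal G$ is a DAG containing $C\to E$, and $\mathcal G'$ is $\mathcal G$ without this arc. Parents and children refer to $\mathcal G'$ unless stated otherwise, and $\mathbf Q$ is the set of parents of $E$.

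As in [17], a subpopulation may not refer to consequences of the decision, so we delete the proper descendants of $E$. Let $\mathbf W$ be the remaining attributes other than $C$ and $E$, and let $\mathbf U=\mathbf W\cup\{C\}$. A *block set* is a subset of $\mathbf W$ that $d$-separates $C$ and $E$ in $\mathcal G'$.

A *model* assigns a strictly positive conditional probability table (CPT) $\theta_X$ to each node $X$ of $\mathcal G$. It is *fair* if $\theta_E$ does not depend on $C$. A *subpopulation* is any nonempty set $S$ of value assignments to $\mathbf W$. Its risk difference is
$$\Delta P|_S=\Pr(e^+\mid c^+,S)-\Pr(e^+\mid c^-,S).$$

**Definition 2.1.** The *bias* $\beta(S)$ is the supremum of $\big|\Delta P|_S\big|$ over all fair models. We call $S$ *meaningful* if $\beta(S)=0$.

In a fair model, $\Pr(e^+\mid\mathbf q)$ can be any function with values in $(0,1)$. Writing $d_{TV}$ for the total variation distance, we therefore have
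$$\beta(S)=\sup\, d_{TV}\big(\Pr(\mathbf Q\mid c^+,S),\ \Pr(\mathbf Q\mid c^-,S)\big).\tag{2.1}$$

### 2.1 Identifying a Meaningful Subpopulation

Let $S_{\mathbf A}$ be the projection of $S$ on $\mathbf A\subseteq\mathbf W$, and call its members *feasible*. We say that $\mathbf A$ *splits off* if $S=S_{\mathbf A}\times S_{\mathbf W\setminus\mathbf A}$. Equivalently, copying the $\mathbf A$-values of one member of $S$ into another always gives a member of $S$. Such sets are closed under complement and, by copying twice, under union. The minimal nonempty ones therefore partition $\mathbf W$, and $S$ is the product of its projections on them. We call them *factors*. There are three kinds:

- a *pinned* attribute, which has only one feasible value;
- a *free* attribute, on which membership in $S$ does not depend;
- a *constraint*, which is any other factor.

Let $\mathbf K$ be the set of pinned attributes. All other attributes, including $C$, are *unpinned*.

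Construct $\mathcal G_S$ from $\mathcal G'$ by adding, for each constraint $\mathbf A$, a *selection node* $\sigma_{\mathbf A}$ with parent set $\mathbf A$. An *open walk* is a walk from $E$ to $C$ in $\mathcal G_S$, with repetitions allowed, in which an inner position is a collider exactly when its node is pinned or is a selection node. By the Bayes-ball characterization [12], no open walk exists if and only if $\mathbf K$ and the selection nodes together $d$-separate $C$ and $E$.

**Theorem 2.1.** *A subpopulation is meaningful if and only if it has no open walk.*

*Proof.* Let $\sigma_{\mathbf A}$ be the indicator that the values of $\mathbf A$ lie in $S_{\mathbf A}$. Then $S$ is the event that $\mathbf K$ takes its feasible value and all selection nodes equal 1. If there is no open walk, $C$ and $E$ are independent given this event in every fair model, by the soundness of $d$-separation [5].

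The converse uses the following lemma, proved in Appendix A. A node counts as its own ancestor.

**Lemma 2.1.** *If $S$ is meaningful, there is a set $\mathbf J\subseteq\mathbf W\cup\{E\}$ containing $E$ such that:*

1. *each constraint is contained in $\mathbf J$ or disjoint from it;*
2. *every child of an unpinned node of $\mathbf J$ is in $\mathbf J$;*
3. *if $Y\in\mathbf J$ is an ancestor of $E$ or of a non-free attribute of $\mathbf W$, then every unpinned parent of $Y$ is in $\mathbf J$.*

Follow an open walk from $E$. We claim that every attribute on it is in $\mathbf J$. A passage through a selection node is covered by (1). A step to a child leaves a non-collider and is covered by (2). A step from $Y$ to a parent arrives at an unpinned node. Retracing the walk from $Y$, for as long as this follows the direction of the arcs, leads to $E$ or to a collider, so (3) applies. Hence $C\in\mathbf J$, a contradiction. ∎

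If $S$ only fixes the values of some attributes, there are no constraints and we recover the block set condition. In the toy system, the rule "$X=1$ and $T_1+T_2+Y\ge2$" is meaningful, although it is not a cell of any block set. When $S$ is given as a list, its factors can be found in polynomial time [9], so the condition can be checked in polynomial time.

## 3 Misleading Evidence and Its Prevention

### 3.1 A Zero–One Law

**Theorem 3.1.** *Suppose that some open walk visits no selection node with more than three parents. Then $\beta(S)=1$.*

*Proof.* Let $\mathcal H$ be a subgraph of $\mathcal G'$ with node set $\mathbf U$. For nonnegative functions of the CPTs of $\mathcal H$, write $F\asymp G$ if there is a constant $M$ with $F\le MG$ and $G\le MF$ for all positive CPTs. Put $\omega=\Pr(c^+,S)/\Pr(c^-,S)$.

- A set $\mathbf Z\subseteq\mathbf U$ is *balanced* if $\Pr(c^+,S,\mathbf z)\asymp\omega\Pr(c^-,S,\mathbf z)$ for every $\mathbf z$.
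- A node is *inert* if changing its CPT alone changes $\omega$ by at most a constant factor.

Both properties survive the deletion of arcs, and subsets of balanced sets are balanced. The node $C$ is neither balanced nor inert. We write $\mathrm{Fam}(X)$ for $X$ together with its parents in $\mathcal H$. The next three lemmas are proved in Appendices B, C and D.

**Lemma 3.1.** *In any $\mathcal H$, the following hold for $X\in\mathbf W$.*

*(a) If $X$ is unpinned and balanced, then $X$ is inert and $\mathrm{Fam}(X)$ is balanced.*

*(b) If $X$ is unpinned and inert, then its children are inert.*

*(c) If $X$ is pinned and inert, then $\mathrm{Fam}(X)$ is balanced.*

**Lemma 3.2.** *Let $X$ belong to a constraint $\mathbf A$ with $|\mathbf A|\le3$. Suppose that, in $\mathcal H$, the other nodes of $\mathbf A$ are isolated and $X$ has no parents or no children. If some node of $\mathbf A$ is inert, then $X$ is balanced.*

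**Lemma 3.3.** *$\beta(S)<1$ if and only if $\mathbf Q$ is balanced in the restriction of $\mathcal G'$ to $\mathbf U$.*

Suppose $\beta(S)<1$, and take a shortest open walk $E=X_0,X_1,\dots,X_m=C$ of the stated kind. The nodes $E$ and $C$ occur only at its ends. For $i\ge1$, let $\mathcal H_i$ contain just the arcs of $\mathcal G'$ traversed by $X_i,\dots,X_m$. We show by induction that each attribute $X_i$ is inert in $\mathcal H_i$, and is also balanced there if $X_i\to X_{i-1}$.

For $i=1$, this follows from Lemmas 3.3 and 3.1(a). The inductive step has three cases.

*$X_{i+1}$ is a child of $X_i$ in $\mathcal G'$.* Then $X_i$ is unpinned, and Lemma 3.1(b) applies.

*$X_{i+1}$ is a parent of $X_i$.* Then $X_i$ is either unpinned and balanced, or a pinned collider. By Lemma 3.1(a) or (c), $X_{i+1}$ is balanced. In particular, it is not $C$. It is an unpinned non-collider, so it is also inert.

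*$X_{i+1}=\sigma_{\mathbf A}$.* Then $X_i,X_{i+2}\in\mathbf A$. No node of $\mathbf A$ occurs after position $i+2$, since going there directly from $\sigma_{\mathbf A}$ would give a shorter open walk. So in $\mathcal H_{i+2}$ the node $X_{i+2}$ meets only one arc, the rest of $\mathbf A$ is isolated, and $X_i$ is inert. By Lemmas 3.2 and 3.1(a), $X_{i+2}$ is balanced and inert.

At $i=m$ we find that $C$ is inert, a contradiction. ∎

**Corollary 3.1.**

1. *If the pinned attributes of $S$ do not form a block set, then $\beta(S)=1$.*
2. *If every constraint has at most three attributes, then $\beta(S)\in\{0,1\}$.*
3. *A partition whose cells all have bias below 1 has at least as many cells as the smallest block set partition.*

*Proof.* In (1), there is an open walk without selection nodes. Part (2) combines Theorems 2.1 and 3.1. For (3), by (1) each cell fixes some block set $\mathbf B$, and so contains at most a fraction $1/|\mathrm{dom}(\mathbf B)|$ of all value assignments. ∎

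Part (1) puts no restriction on the rule. A subpopulation that fixes no block set cannot be rescued by any additional balancing conditions that still leave no block set fixed. Part (2) covers all attribute-wise bins and all leaves of decision trees with single-attribute splits.

### 3.2 Scope of the Non-Discrimination Criterion

The criterion of [17] bounds the risk difference for each value assignment $\mathbf q$ of $\mathbf Q$. The bias determines exactly what this implies for other subpopulations.

**Theorem 3.2.** *Let $0\le\delta\le1$. Over all models with $\big|\Delta P|_{\mathbf q}\big|\le\delta$ for every $\mathbf q$,*
$$\sup\big|\Delta P|_S\big|=\delta+(1-\delta)\beta(S).$$

*Proof.* Let $P_\pm=\Pr(\mathbf Q\mid c^\pm,S)$, $d=d_{TV}(P_+,P_-)$ and $p_\pm(\mathbf q)=\Pr(e^+\mid c^\pm,\mathbf q)$. The function $\mu=\min(P_+,P_-)$ has total mass $1-d$, and
$$\Delta P|_S=\sum\mu\,(p_+-p_-)+\sum(P_+-\mu)p_+-\sum(P_--\mu)p_-.$$
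The last two sums lie in $[0,d]$, so $\big|\Delta P|_S\big|\le(1-d)\delta+d$. Equality holds if $(p_+,p_-)=(1,1-\delta)$ where $P_+>P_-$, and $(p_+,p_-)=(\delta,0)$ elsewhere. This CPT is a limit of admissible positive ones. Now apply (2.1). ∎

Thus, for $0<\tau<1$, passing the criterion at threshold $\tau$ guarantees the same threshold for exactly the meaningful subpopulations. Any other subpopulation with $\beta(S)<\tau$ is protected by enforcing the criterion at a threshold below $(\tau-\beta(S))/(1-\beta(S))$.

## 4 Approximately Meaningful Subpopulations

We now decide when the bias is below 1, for constraints of any size. A *response pattern* [1] chooses a value $x$ for each node $X\in\mathbf U$ and each assignment $\mathbf p$ to its parents. It determines an assignment to $\mathbf U$. We identify it with a 0/1 vector indexed by the triples $(X,\mathbf p,x)$. Let $\Pi(c,\mathbf q)$ be the convex hull of the patterns whose assignment satisfies $S$ and agrees with $c$ and $\mathbf q$.

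**Theorem 4.1.** *$\beta(S)<1$ if and only if, for all feasible $\mathbf q,\mathbf q'$, the following Minkowski sums are equal:*
$$\Pi(c^+,\mathbf q)+\Pi(c^-,\mathbf q')=\Pi(c^+,\mathbf q')+\Pi(c^-,\mathbf q).$$

*Proof.* By Lemma 3.3, $\beta(S)<1$ is equivalent to
$$\Pr(c^+,S,\mathbf q)\Pr(c^-,S,\mathbf q')\asymp\Pr(c^+,S,\mathbf q')\Pr(c^-,S,\mathbf q)$$
for all feasible $\mathbf q,\mathbf q'$. Write $\theta_X(x\mid\mathbf p)\propto e^{w(X,\mathbf p,x)}$ with $w$ an arbitrary real vector. Drawing all responses independently from the CPTs reproduces the model. So, up to a common normalizer, $\Pr(c,S,\mathbf q)$ is the sum of $e^{\langle w,\phi\rangle}$ over the patterns $\phi$ that define $\Pi(c,\mathbf q)$.

The logarithm of this sum is within a constant of the support function $\max_{\phi}\langle w,\phi\rangle$. The displayed relation therefore says that the support functions of the two Minkowski sums have bounded difference. By homogeneity, this holds exactly when they are equal. ∎

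A polytope can have essentially different Minkowski decompositions, and this is what allows intermediate bias. In rule (1.1), the allowed pairs $(T_1,T_2)$ span a diagonal of the unit square when $X=Y=0$, and the whole square when $X=Y=1$. In the other two cases they span the triangles on either side of that diagonal. The diagonal plus the square is a hexagon, and the two triangles sum to the same hexagon.

**Theorem 4.2.** *Rule (1.1) has bias $\beta_0=17-12\sqrt2$. For all integers $k,m\ge1$, some subpopulation on binary attributes has bias*
$$\tanh\big(m\operatorname{artanh}(\beta_0^k)\big).$$
*In particular, the possible biases are dense in $[0,1]$.*

*Proof.* We use graphs $\mathcal G'$ whose only arcs are $C\to X$ and $Y\to E$, with $X,Y$ binary and all four pairs $(x,y)$ feasible. Let $N_{xy}=\Pr(S\mid x,y)$. For a positive $2\times2$ matrix $N$, put
$$\lambda(N)=\frac{N_{00}N_{11}}{N_{01}N_{10}},\qquad\rho(N)=\frac{\sqrt\lambda-1}{\sqrt\lambda+1}=\tanh\frac{\log\lambda}4.$$
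Here $|\rho|$ is Birkhoff's contraction coefficient [3]. Appendix E proves the following.

**Lemma 4.1.** *(a) $\beta(S)=\sup|\rho(N)|$, the supremum being over the distributions of the isolated attributes. (b) For positive $2\times2$ matrices $N',N''$, the maximum of $|\rho(N'\Lambda N'')|$ over positive diagonal $\Lambda$ is $|\rho(N')\rho(N'')|$.*

For rule (1.1), let $a$ and $b$ be the odds of $T_1=1$ and $T_2=1$. Then $N_{xy}\propto1+ab+xa+yb$, so
$$\frac1\lambda=1+\frac{ab}{(1+ab)(1+a)(1+b)}.$$
By the inequality of arithmetic and geometric means, the denominator is at least $8ab$, with equality at $a=b=1$. Hence $1<1/\lambda\le9/8$, and
$$\beta(S)=\frac{3-2\sqrt2}{3+2\sqrt2}=17-12\sqrt2.$$

Next, let $X=Z_0,Z_1,\dots,Z_k=Y$, where the inner $Z_j$ are new isolated binary attributes. Impose (1.1) on each consecutive pair, with a new pair of tests each time. The resulting matrix is a product of $k$ matrices of the above form, separated by diagonal matrices that hold the distributions of the inner $Z_j$. By Lemma 4.1(b), the bias is $\beta_0^k$.

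Finally, impose $m$ copies of this rule that share only $X$ and $Y$. Their matrices multiply entrywise, so the values of $\log\lambda$ add, and the supremum of $|\log\lambda|$ is multiplied by $m$. This gives the formula. Density follows since $\beta_0^k\to0$. ∎

Thus the number three in Corollary 3.1 is optimal. Moreover, for every threshold $\tau>0$, some subpopulation is not meaningful and yet never supports a false claim.

## 5 Application to Reported Graphs

In the admission example of [17], and in the graph learned there for the Adult dataset, every non-protected attribute is a parent of the decision. Such graphs admit a simple complete answer. Let $\mathbf M$ consist of the parents of $C$, its children, and the other parents of those children, all in $\mathcal G'$.

If $S$ pins all of $\mathbf M$, no open walk can reach $C$, so $\beta(S)=0$. Otherwise, either a neighbor $X$ of $C$ is unpinned, or a pinned child $Z$ of $C$ has another unpinned parent $X$. Then $E,X,C$ or $E,X,Z,C$ is an open walk, so $\beta(S)=1$.

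In the admission example, any subpopulation within a single major is therefore meaningful, however it groups the test scores. Any subpopulation that meets two majors has bias 100%.

## 6 Related Work

Žliobaitė et al. [18] measured discrimination conditionally on an explanatory attribute. Zhang, Wu and Wu [17] introduced block sets and the criterion based on $\mathbf Q$, and theirs is the closest work. Kearns et al. [6] audited rich classes of subgroups without a causal graph. Xu and Vreeken [15] searched for rule-based subgroups in which two populations differ, and interpreted them under particular causal structures. Propensity score strata [11] are valid coarsenings, but they depend on the distribution, whereas $S$ here is fixed before the model is chosen. To our knowledge, no earlier work classifies arbitrary subpopulations in an arbitrary graph.

For conditioning on variables, $d$-separation is sound and complete [5, 7]. Representing an event by a selection node is standard; see [4] for a general treatment. The completeness theorems do not give the converse in Theorem 2.1, because they would need to vary the CPTs of the selection nodes, which here are fixed by $S$. The case of two independent causes of selection follows from Shahar and Shahar [13]. Known formulas and bounds for selection bias concern particular structures and depend on model or sensitivity parameters [8, 16]. The bounds in Theorem 4.2 hold for all parameter values.

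Several of our tools are borrowed. The product decomposition of a relation is studied in [9], and the fact that multilinear polynomials have variable-disjoint factors is standard [14]. The rules of Lemma 3.1 are modeled on Shachter's Bayes-ball [12], with bounded ratios in place of exact independence. Response patterns are from Balke and Pearl [1], and Newton polytopes of graphical models are studied by Pachter and Sturmfels [10]. The two decompositions of the hexagon are classical.

## 7 Conclusions and Future Work

In this paper, we have determined which subpopulations have bias 0, which have bias 1, and which lie in between. A subpopulation must fix a block set to have bias below 1. Intermediate bias requires a constraint on at least four attributes, and its values are dense in $[0,1]$.

The results concern worst-case population quantities, and the extremal models may make the subpopulation rare. The polytopes of Theorem 4.1 can be exponentially large, and we leave open the complexity of deciding whether $\beta(S)<\tau$.

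# Appendices

## A Proof of Lemma 2.1

A *column* of a CPT is its distribution for one parent assignment. Parametrize fair models by all but one entry of each column. Then $F_\pm=\Pr(c^\pm,S,e^+)$ are nonzero polynomials, of degree at most one in the parameters of each node. Write $F_\pm=gf_\pm$ with $f_+,f_-$ coprime.

Let $\mathbf I$ be the set of nodes whose parameters occur in $f_+$ or $f_-$, and let $\mathbf J$ be the remaining nodes. Degrees add under multiplication, so $g$ contains no parameter of $\mathbf I$. Thus
$$F_\pm=f_\pm(\theta_{\mathbf I})\,g(\theta_{\mathbf J}),\qquad\Pr(S,e^+)=f(\theta_{\mathbf I})\,g(\theta_{\mathbf J}),\tag{A.1}$$
where $f=f_++f_-$. These polynomial identities also hold for CPTs with zeros.

Since $S$ is meaningful, $f_+/f_-=\Pr(c^+,S)/\Pr(c^-,S)$. This ratio depends on $\theta_C$ and not on $\theta_E$. By the uniqueness of reduced fractions, $C\in\mathbf I$ and $E\in\mathbf J$.

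(1) Let $S^+$ be the set of full assignments $\mathbf v$ that satisfy $S$ and $E=e^+$. Evaluating (A.1) at the CPTs that always output $\mathbf v$ gives
$$1[\mathbf v\in S^+]=f(\mathbf v_{\mathbf I})\,g(\mathbf v_{\mathbf J}).$$
Hence $S^+=S^+_{\mathbf I}\times S^+_{\mathbf J}$, and $f$ and $g$ are nonzero on the respective projections. In particular, $\mathbf J\cap\mathbf W$ splits off and is a union of factors.

(2) Let $X\in\mathbf J$ be unpinned, and suppose it has a child $Y\in\mathbf I$. For a feasible value $x$, let $\theta_{\mathbf J}$ always output a member of $S^+_{\mathbf J}$ with $X=x$. Then $g\ne0$, and $F_\pm$ involve only the columns of $\theta_Y$ with $X=x$. So the same is true of $f_\pm$. Applying this to two feasible values shows that $f_\pm$ involve no column of $\theta_Y$, a contradiction.

(3) Take a shortest directed path $Y=Y_0\to\dots\to Y_m$ to $E$ or to a non-free attribute of $\mathbf W$. By (2), all its nodes lie in $\mathbf J$, and all but the last are free. Choose $\mathbf v\in S^+_{\mathbf J}$ and a value $y'$ such that changing $Y_m$ to $y'$ takes $\mathbf v$ out of $S^+_{\mathbf J}$.

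Suppose that $Y$ has an unpinned parent $X\in\mathbf I$. It takes two values $x\ne x'$ in $S^+_{\mathbf I}$. Define deterministic CPTs on $\mathbf J$ as follows. Nodes off the path take their values in $\mathbf v$. The node $Y_0$ takes its value in $\mathbf v$ exactly when $X=x$, and each later $Y_j$ does so exactly when $Y_{j-1}$ does. Otherwise these nodes take another value, which for $Y_m$ is $y'$.

Let $\theta_{\mathbf I}$ always output a member of $S^+_{\mathbf I}$, so that $f\ne0$. If this member has $X=x$, then $\Pr(S,e^+)=1$, so $g(\theta_{\mathbf J})\ne0$. If it has $X=x'$, then $\Pr(S,e^+)=0$, so $g(\theta_{\mathbf J})=0$. This is a contradiction. ∎

## B Proof of Lemma 3.1

For an assignment $\mathbf p$ to the parents of $X$, the quantities $L_\pm(\mathbf p,x)=\Pr(c^\pm,S,\mathbf p,x)/\theta_X(x\mid\mathbf p)$ do not depend on $\theta_X$. For a feasible $x$ and a positive function $h$, put
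$$r_x(h)=\frac{\sum_{\mathbf p}h(\mathbf p)L_+(\mathbf p,x)}{\sum_{\mathbf p}h(\mathbf p)L_-(\mathbf p,x)}.$$
This ratio is unchanged by scaling $h$. The odds of $c^+$ given $S$ and $x$ are $r_x(\theta_X(x\mid\cdot))$, and $\omega$ is a weighted average of these odds. Consider the condition
$$r_x(h)\asymp r_{x'}(h')\quad\text{for all feasible }x,x',\text{ uniformly in }h,h'.\tag{B.1}$$
It implies $\omega\asymp r_x(h)$, so $X$ is inert. Letting $h$ tend to the indicator of $\mathbf p$ gives $L_+(\mathbf p,x)\asymp\omega L_-(\mathbf p,x)$, so $\mathrm{Fam}(X)$ is balanced.

(a) Take feasible $x\ne x'$. Set $\theta_X(x\mid\mathbf p)=\varepsilon h(\mathbf p)$ and spread the remaining mass equally over the other values. Since $X$ is balanced, letting $\varepsilon\to0$ gives $r_x(h)\asymp r_{x'}(1)$. The uniform CPT shows that all the $r_x(1)$ are comparable. Together these give (B.1).

(b) Letting $\theta_X$ tend to the point mass at a feasible $x$ gives $\omega\asymp r_x(1)$. For a child $Y$, the right side involves only the columns of $\theta_Y$ with $X=x$. So all other columns can be changed at once, at the cost of a constant factor in $\omega$. Using a second feasible value, the columns with $X=x$ can then be changed too. Hence $Y$ is inert.

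(c) Let $x$ be the only feasible value. Then $\omega=r_x(\theta_X(x\mid\cdot))$. Since $X$ has another value, $\theta_X(x\mid\cdot)$ can be proportional to any positive $h$. Inertness now gives (B.1). ∎

## C Proof of Lemma 3.2

We prove (B.1). We may use CPTs with zeros as limits whenever the denominators stay positive.

Since $\mathbf A$ splits off, $L_\pm(\mathbf p,x)=n(x)L'_\pm(\mathbf p,x)$. Here $n(x)$ is the probability that the other nodes of $\mathbf A$ complete $x$ to a member of $S_{\mathbf A}$, and $L'_\pm$ involves no CPT of $\mathbf A$. So $r_x(h)$ involves no CPT of $\mathbf A$ either. It does not depend on $h$ if $X$ has no parents, and it does not depend on $x$ if $X$ has no children. It therefore suffices to show:

(i) $r_x(1)\asymp r_{x'}(1)$ for all feasible $x,x'$;

(ii) $r_x(h)\asymp r_{x'}(1)$ uniformly in $h$, for some feasible $x,x'$.

**Case 1: $X$ is inert.** Point masses for $\theta_X$ give (i). As $X$ is not free, some assignment to $\mathbf A\setminus\{X\}$ completes a value $x$ but not a value $x_0$. Fix the isolated nodes at this assignment, and give $x$ and $x_0$ the probabilities $\varepsilon h(\mathbf p)$ and $1-\varepsilon h(\mathbf p)$. Then $\omega=r_x(h)$, and inertness gives (ii) with $x'=x$.

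**Case 2: another node $Y\in\mathbf A$ is inert.** Let $T$ be the third node of $\mathbf A$, or a dummy with one value if there is none. Let $S_{xy}$ be the set of values of $T$ that complete $(x,y)$, and put $n_{xy}=\Pr(T\in S_{xy})$. Fixing $Y$ at a feasible value $y$ turns $\omega$ into
$$\omega_y=\frac{\sum_{\mathbf p,x}n_{xy}\,\theta_X(x\mid\mathbf p)L'_+(\mathbf p,x)}{\sum_{\mathbf p,x}n_{xy}\,\theta_X(x\mid\mathbf p)L'_-(\mathbf p,x)}.$$
By inertness, all the $\omega_y$ are comparable.

Call feasible values $x,x'$ *similar* if $n_{xy}n_{x'y'}\asymp n_{xy'}n_{x'y}$ for all $y,y'$. This says that the two rows have the same support and are proportional up to bounded factors, so it is an equivalence relation.

*A dissimilar pair satisfies (ii) in one of its two orders.* For such a pair, there are $y,y'$ with $n_{xy}n_{x'y'}>0$ and a sequence of distributions of $T$ along which $aa'\to0$, where
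$$a=n_{x'y}/n_{xy},\qquad a'=n_{xy'}/n_{x'y'}.$$
Passing to a subsequence, and exchanging $(x,y)$ with $(x',y')$ if needed, assume $a\le a'$. Then $a(1+a')\to0$. So we can choose positive $\varepsilon\to0$ with $a/\varepsilon\to0$ and $\varepsilon a'\to0$. Give $x$ and $x'$ the probabilities $\varepsilon h(\mathbf p)$ and $1-\varepsilon h(\mathbf p)$. Then $\omega_y\to r_x(h)$ and $\omega_{y'}\to r_{x'}(1)$, which proves the claim.

If a dissimilar pair exists, every feasible value is dissimilar to one of its members, and (i) follows by taking $h=1$.

*A dissimilar pair exists.* Suppose not. Then $S_{xy}\ne\emptyset$ for all feasible $x$ and $y$. Fix a set $D$ of values of $T$. Give its members weight $\varepsilon$ and the other values weight 1. Comparing the orders in $\varepsilon$ of the two products gives
$$1[S_{xy}\subseteq D]+1[S_{x'y'}\subseteq D]=1[S_{xy'}\subseteq D]+1[S_{x'y}\subseteq D].$$
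Taking for $D$ a smallest of the four sets shows that this set occurs on both sides. After cancelling it, the other two sets have the same supersets and are equal. Thus $\{S_{xy},S_{x'y'}\}=\{S_{xy'},S_{x'y}\}$ as multisets.

In particular, $S_{xy}\ne S_{x'y}$ forces $S_{xy}=S_{xy'}$ for every feasible $y'$. So if $S_{xy}$ varies with $x$ for some $y$, it never varies with $y$, and $\{Y\}$ splits off. Otherwise $\{X\}$ splits off. Both contradict the minimality of the factor $\mathbf A$. ∎

## D Proof of Lemma 3.3

If $\mathbf Q$ is balanced with constant $M$, then $\Pr(\mathbf q\mid c^+,S)\ge\Pr(\mathbf q\mid c^-,S)/M$ for every $\mathbf q$. By (2.1), $\beta(S)\le1-1/M$.

Conversely, suppose $\beta(S)<1$. Let $\mathbf R$ be the set of nodes of $\mathbf U$ that have a directed path to $E$ in $\mathcal G'$ containing no pinned node. Let $\mathcal H_0$ be the restriction of $\mathcal G'$ to $\mathbf U$ with all arcs into $\mathbf R$ deleted. For $X\in\mathbf R$, choose a path $X=Y_0\to\dots\to Y_m\in\mathbf Q$ within $\mathbf R$, and add its arcs to $\mathcal H_0$ to obtain $\mathcal H$.

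In $\mathcal H$, the nodes of the path have no outside parents, and their law is an arbitrary positive Markov chain. Reweighting such a chain by a positive function of $Y_m$ gives another one. So the models of $\mathcal H$ are closed under this reweighting.

Suppose that, given $S$, two feasible values $y,y'$ of $Y_m$ have odds ratio $\lambda\ge1$ between $c^+$ and $c^-$. Reweight so that all other values become negligible, and the odds of $y$ against $y'$ are $\sqrt\lambda$ under $c^+$ and $1/\sqrt\lambda$ under $c^-$. By (2.1),
$$\frac{\sqrt\lambda-1}{\sqrt\lambda+1}\le\beta(S)<1.$$
Hence $\lambda$ is bounded, and $Y_m$ is balanced in $\mathcal H$. Applying Lemma 3.1(a) backwards along the path, each $Y_j$ is balanced and therefore differs from $C$. Thus $C\notin\mathbf R$, and every $X\in\mathbf R$ is inert in $\mathcal H_0$.

For a feasible assignment $\mathbf r$, let $L_\pm(\mathbf r)$ be the sum of $\prod_{Z\in\mathbf U\setminus\mathbf R}\theta_Z$ over the assignments to $\mathbf U$ that agree with $c^\pm$ and $\mathbf r$ and satisfy $S$. In $\mathcal H_0$, move the distributions of the nodes of $\mathbf R$, one at a time, to the point masses at $\mathbf r$. This gives $\omega\asymp L_+(\mathbf r)/L_-(\mathbf r)$. So these ratios are comparable for all feasible $\mathbf r$, uniformly in the CPTs outside $\mathbf R$.

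Now restore all arcs. Every parent of a node of $\mathbf R$ lies in $\mathbf R\cup\mathbf K$. On $S$, the product of the CPT entries of $\mathbf R$ therefore depends on $\mathbf r$ alone, and
$$\frac{\Pr(c^+,S,\mathbf r)}{\Pr(c^-,S,\mathbf r)}=\frac{L_+(\mathbf r)}{L_-(\mathbf r)}.$$
Hence $\mathbf R$ is balanced. Since $\mathbf Q\subseteq\mathbf R\cup\mathbf K$, so is $\mathbf Q$. ∎

## E Proof of Lemma 4.1

(a) Let $\eta$ be the prior odds of $Y=1$. Given $c$ and $S$, the odds of $Y=1$ are
$$\eta\,\frac{\sum_x\theta_X(x\mid c)N_{x1}}{\sum_x\theta_X(x\mid c)N_{x0}}.$$
The ratio of these odds between the two groups lies between $\lambda(N)$ and $1/\lambda(N)$. The extremes are approached when $C$ determines $X$. Two probabilities with odds ratio $\lambda$ differ by at most $|\sqrt\lambda-1|/(\sqrt\lambda+1)$, with equality when they sum to 1, which a suitable $\eta$ achieves. Now apply (2.1).

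(b) Positive row and column scalings preserve $\rho$, and the inner scalings can be absorbed in $\Lambda$. So we may assume that $\Lambda=\mathrm{diag}(p,1-p)$ and that the two matrices are
$$\begin{pmatrix}1+\rho_j&1-\rho_j\\1-\rho_j&1+\rho_j\end{pmatrix},\qquad j=1,2,$$
where $\rho_1=\rho(N')$ and $\rho_2=\rho(N'')$. The product $N=N'\Lambda N''$ has determinant $16p(1-p)\rho_1\rho_2$. By the Cauchy–Schwarz inequality,
$$\sqrt{N_{00}N_{11}}\ge2\sqrt{p(1-p)}\,(1+\rho_1\rho_2),\qquad\sqrt{N_{01}N_{10}}\ge2\sqrt{p(1-p)}\,(1-\rho_1\rho_2).$$
Therefore
$$|\rho(N)|=\frac{|\det N|}{\big(\sqrt{N_{00}N_{11}}+\sqrt{N_{01}N_{10}}\big)^2}\le|\rho_1\rho_2|,$$
with equality at $p=1/2$. ∎
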